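# Autoencoders for Nonlinear Factor Models: Exact Minimax Rates In and Out of Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

An autoencoder estimates the common component of a large panel by passing each cross section through a narrow bottleneck. We determine the best accuracy attainable in a nonlinear factor model with $N$ series, $T$ periods, $K$ factors of strength $L\in[1,N]$, and $\beta$-smooth loading functions. Both in and out of sample, the minimax mean squared error is of exact order
$$T^{-2\beta/(2\beta+K)}+N^{-1}\log(e+N/L^{\beta}).$$
A disjoint output ReLU autoencoder whose encoder is tied to its decoder attains this rate. The case $L=1$ requires no pervasiveness condition. This removes the encoder approximation term and the $\log^4$ factor from the bounds of Shen and Xiu (2024), as well as the $T^{-1/2}$ floor in their out-of-sample bound. We also sharpen their rate for the factors, and extend the results to data-driven architectures and serially dependent data.

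**Key words:** Latent Factors, Neural Networks, Minimax Rates, Weak Factors, Generalization, Random Projections

## 1 Introduction

An autoencoder (AE) consists of an encoder, which maps a high-dimensional observation to a short code, and a decoder, which maps the code back. With linear maps it reproduces principal components (Baldi and Hornik, 1989), whose accuracy in linear factor models is well understood (Bai, 2003). Deep AEs are the natural counterpart when the loadings are nonlinear.

Shen and Xiu (2024), henceforth SX, analyze AEs that use a separate decoder network for each series. With $K_1\ge K$ bottleneck neurons, their Theorem 1 bounds the in-sample error of the common component by
$$\Big(T^{-\frac{2\beta}{2\beta+K}}+\frac{K_1}{N}+\inf_\rho\frac1T\sum_{t=1}^T\|\rho(X_t)-F_t^\star\|^2\Big)\log^4T,\tag{1}$$
where $\rho$ ranges over encoders. An encoder that memorizes the sample removes the last term, but comes with no guarantee for new data. For a new observation, their Theorem 2 assumes that the factors can be read off linear combinations of about $L$ series, with $L/\log(NT)\to\infty$. It gives
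$$\Big(T^{-\frac{2\beta}{2\beta+K}}+\frac{K_1}{N}+\frac1L+\frac LT\Big)\log^4(NT).\tag{2}$$
This bound never falls below $T^{-1/2}$, however smooth the loadings are. We ask which of these terms and assumptions are necessary, and make three contributions.

The first concerns the model. We keep the architecture and loss of SX, but tie the encoder's weights to the decoder, so that the encoder returns the code with the nearest reconstruction. No encoder parameters are then estimated separately.

The second concerns the theory. We show that a tied AE attains
$$r:=T^{-\frac{2\beta}{2\beta+K}}+\frac1N\log\Big(e+\frac{N}{L^\beta}\Big)\tag{3}$$
in and out of sample, and that no estimator does better. Factor strength therefore affects the common component only through a logarithm, which disappears exactly when $L\gtrsim N^{1/\beta}$. The main difficulty is out of sample. The decoder has $N$ times the complexity of a single loading function, so a direct uniform law of large numbers loses a factor of $N$. We prove a generalization inequality for nearest-code reconstruction that does not involve $N$.

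The third consists of extensions. We improve the rate for recovering the factors, justify a rule for selecting their number, and allow serial dependence out of sample.

Our results belong to the literature on nonlinear factor models, in which SX is the closest work. Feng (2023) obtains optimal entrywise rates for local principal components. That analysis assumes a factor density bounded above and below, conditionally independent errors, and that distances between signals control distances between factors. Its loss is stronger than ours, and its estimator is computationally feasible. For a fully observed panel, Xiang et al. (2021) obtain the in-sample rate $(\log(N+T)/\min(N,T))^{2\beta/(2\beta+K)}$. They also prove a lower bound of the order of the first term of (3) when $N\asymp T$. Gao, Lu and Zhou (2015) show that unknown latent labels cost a logarithmic term in graphon estimation. Our in-sample argument follows their pattern, combined with the classical use of a finite net (see Yang and Barron, 1999).

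We also draw on learning theory. Nearest-point encoding underlies principal curves (Hastie and Stuetzle, 1989) and the coding schemes of Maurer and Pontil (2010). Lee and Raginsky (2019) give additive generalization bounds for nonlinear coding schemes. Liu et al. (2024) and Lee, Braun and Imaizumi (2026) analyze denoising AEs trained with clean signals, which are unavailable here. Our generalization proof adapts two known devices: random projection (Arriaga and Vempala, 2006; Narayanan and Mitter, 2010) and sampling the terms of an average (Schapire et al., 1998).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|x\|_N=\|x\|/\sqrt N$. Distances between scalar functions are in the supremum norm. One class *lies within $s$* of another if each of its members is within $s$ of some member of the other. Unless stated otherwise, the constants $c$, $C$ and those in $\lesssim$ and $\asymp$ depend only on the parameters $(\beta,K,B,\sigma,\kappa)$ below. Throughout, $\min(N,T)$ exceeds such a constant.

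## 2 Model Setup

### 2.1 Nonlinear Factor Model

Fix an integer $K\ge1$ and real numbers $\beta\ge1$, $B\ge1$, $\sigma>0$ and $\kappa\ge4B\sqrt K$. Let $\Omega=[-B,B]^K$. We observe
$$X_t=X_t^\star+U_t\in\mathbb R^N,\qquad X_t^\star=\varphi^\star(F_t^\star),\qquad t\in[T],$$
where $\varphi^\star=(\varphi_1^\star,\dots,\varphi_N^\star)$. The matrices $X$, $X^\star$, $U$ and $F^\star$ collect the $T$ columns.

**Assumption 1 (Boundedness).** *Each $F_t^\star$ lies in $\Omega$, and $\mathbb E[e^{\langle a,U\rangle}\mid F^\star]\le e^{\sigma^2\|a\|^2/2}$ for all $a\in\mathbb R^{N\times T}$.*

This covers the noise in SX, where $\operatorname{vec}(U)$ is a matrix of bounded spectral norm applied to independent centered sub-Gaussian variables.

Let $\mathcal H$ be the Hölder ball of functions $h:\Omega\to\mathbb R$ such that, with $k=\lceil\beta\rceil-1$,
$$\max_{|\alpha|\le k}\|\partial^\alpha h\|_\infty+\max_{|\alpha|=k}\sup_{f\ne f'}\frac{|\partial^\alpha h(f)-\partial^\alpha h(f')|}{\|f-f'\|^{\beta-k}}\le B.$$

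**Assumption 2 (Smoothness).** *Each $\varphi_i^\star$ belongs to $\mathcal H$.*

**Assumption 3 (Strength $L$).** *For a given $L\in[1,N]$ and all $f,f'\in\Omega$,*
$$\sqrt L\,\|f-f'\|\le\kappa\big(\|\varphi^\star(f)-\varphi^\star(f')\|+1\big).$$

Assumption 3 always holds with $L=1$, because $\Omega$ has diameter at most $\kappa$.

For larger $L$, it follows from the pervasiveness assumption of SX. They require a matrix $W^\star$ with $O(L)$ nonzero entries, each of size $O(1/L)$, and a smooth map $\rho^\star$ with $\|\rho^\star(W^\star\varphi^\star(f))-f\|\lesssim L^{-1/2}$. We read their smoothness condition as including a bounded Lipschitz constant for $\rho^\star$. Since $\|W^\star\|\lesssim L^{-1/2}$, the triangle inequality gives Assumption 3.

### 2.2 Tied Autoencoders and Their Architecture

As in SX, let $\mathcal F_n^{n'}(d,w)$ be the class of ReLU networks from $\mathbb R^n$ to $\mathbb R^{n'}$ with $d$ hidden layers of width at most $w$, parameters bounded by $T^{5\beta+5}$, and outputs bounded by $B$. A disjoint output AE is a map $g\circ\rho$ with $\rho\in\mathcal F_N^K(d_1,w_1)$ and $g=(g_1,\dots,g_N)$, where $g_i\in\mathcal F_K^1(d_2,w_2)$.

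We use three known facts.

* **(F1)** Every $h\in\mathcal H$ is $B\sqrt K$-Lipschitz. For $0<s\le2B$, Taylor's theorem gives a partition of $\Omega$ into cubes of side $\asymp s^{1/\beta}$, on each of which every $h\in\mathcal H$ is within $s$ of a polynomial of degree less than $\beta$. Hence $\mathcal H$ lies within $s$ of a linear space of dimension $\lesssim s^{-K/\beta}$.
* **(F2)** For $0<s\le1$, $\mathcal H$ contains an $s$-net of log-cardinality $\lesssim s^{-K/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
* **(F3)** For $\zeta\ge C$, each $h\in\mathcal H$ is within $C\zeta^{-2\beta}$ of a ReLU network of depth $\lesssim\log\zeta$ and width $\lesssim\zeta^K$, with parameters bounded by $\zeta^{5\beta+5}$ and output bounded by $B$. This is Proposition A1 in the online appendix of SX, which adds weight bounds to a theorem of Kohler and Langer (2021).

**Codes.** Set
$$\epsilon^2=\max\big(T^{-\frac{2\beta}{2\beta+K}},N^{-1}\big).$$
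Then $N\epsilon^2\ge1$, $\epsilon^{-K/\beta}\le T\epsilon^2$, and $T^{-1}\le\epsilon^2\le r$. Take a grid $\mathcal Z\subset\Omega$ with $J$ points, $2\le J\lesssim\epsilon^{-K}$, and write $\bar f$ for the grid point nearest to $f$. By (F1), the grid can be chosen so that $|h(f)-h(\bar f)|\le\epsilon$ for all $h\in\mathcal H$ and $f\in\Omega$.

**Decoders.** Let $d_2\asymp\log T$ and $w_2\asymp T^{K/(2(2\beta+K))}$, with large enough constants. These are the orders used by SX. Take an $\epsilon/2$-net of $\mathcal H$ and, using (F3), replace each member by a network within $\epsilon/2$ of it. This gives a nonrandom set $\mathcal G\subset\mathcal F_K^1(d_2,w_2)$ such that
$$\log|\mathcal G|\lesssim T\epsilon^2,\qquad\mathcal H\text{ and }\mathcal G\text{ each lie within }\epsilon\text{ of the other.}\tag{4}$$
Let $\mathcal G_L$ consist of the decoders $g\in\mathcal G^N$ that satisfy
$$\sqrt{L/N}\,\|z-z'\|\le\kappa\big(\|g(z)-g(z')\|_N+3\epsilon\big)\quad\text{for all }z,z'\in\mathcal Z.\tag{5}$$
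For $L=1$ the constraint is vacuous.

For each $g$, fix a maximal set $\mathcal Z_g\subset\mathcal Z$ whose images under $g$ are more than $5\epsilon$ apart in $\|\cdot\|_N$. By maximality, every point of $g(\mathcal Z)$ is within $5\epsilon$ of $g(\mathcal Z_g)$. We train the decoder by least squares:
$$\widehat g\in\arg\min_{g\in\mathcal G_L}\ \frac1T\sum_{t=1}^T\min_{z\in\mathcal Z_g}\|X_t-g(z)\|_N^2.\tag{6}$$

**Encoder.** The nearest-code map is discontinuous, but a small random shift of the biases lets a ReLU network implement it. List $\mathcal Z_{\widehat g}$ as $z_1,z_2,\dots$. Put $Q=2TJ^2$ and $\gamma=1/(TJQ)$. For $q\in[Q]$, define the scores
$$v_j(x)=\|x-\widehat g(z_j)\|_N^2+jq\gamma.$$
Call $q$ *clear at $x$* if $|v_j(x)-v_k(x)|\ge\gamma$ for all $j\ne k$. Draw $q$ uniformly from the values that are clear at all of $X_1,\dots,X_T$, and set
$$\widehat\rho(x)=\sum_jz_j\Big(1-\sum_{k\ne j}\Big(1+\frac{v_j(x)-v_k(x)}{\gamma}\Big)_+\Big)_+.\tag{7}$$
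The differences $v_j-v_k$ are affine in $x$. Lemma 1 shows that $\widehat\rho$ is well defined and belongs to $\mathcal F_N^K(2,J^2)$. Thus $\widehat g\circ\widehat\rho$ is a disjoint output AE with $K$ bottleneck neurons. Its encoder is of a size permitted in Theorem 1 of SX, though larger than the sparse encoder of their Theorem 2.

## 3 Main Theoretical Results

Write $\widehat F_t=\widehat\rho(X_t)$ and $\widehat X_t=\widehat g(\widehat F_t)$. The in-sample and out-of-sample losses are
$$R_{\rm in}=\frac1T\sum_{t=1}^T\|\widehat X_t-X_t^\star\|_N^2,\qquad R_{\rm out}=\|\widehat X_{T+1}-X_{T+1}^\star\|_N^2.$$

### 3.1 Recovery of the Common Components

**Theorem 1.** *Under Assumptions 1–3, the AE defined by (6) and (7) has the following properties, with $r$ given by (3).*

*(a) With probability at least $1-e^{-(N+T)}$, we have $R_{\rm in}\lesssim r$. Also, $\mathbb ER_{\rm in}\lesssim r$.*

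*(b) If the pairs $(F_t^\star,U_t)$, $t\in[T+1]$, are i.i.d., then $\mathbb ER_{\rm out}\lesssim r$.*

*In particular, under Assumptions 1 and 2 alone, the choice $L=1$ gives both conclusions with the rate $T^{-2\beta/(2\beta+K)}+N^{-1}\log N$.*

The theorem does not restrict the distribution of the factors on $\Omega$ or the relative size of $N$ and $T$. When $L=1$, the map $\varphi^\star$ need not be injective.

Part (a) is of smaller order than (1) even when the encoder term in (1) vanishes. Indeed, $N^{-1}\log N\le N^{-1}\log T$ when $N\le T$, and $N^{-1}\log N\le T^{-1}\log T$ otherwise.

Part (b) removes both $L^{-1}$ and $L/T$ from (2). For example, when $N=T$, $K=1$ and $\beta=2$, it gives $T^{-4/5}$ with no pervasiveness condition, whereas (2) is at best $T^{-1/2}\log^4T$.

No further improvement is possible. Let $\mathcal P_L$ be the set of i.i.d. models that satisfy Assumptions 1–3 and have $U_t\sim\mathcal N(0,\sigma^2I_N)$ independent of $F_t^\star$.

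**Theorem 2.** *For every $L\in[1,N]$,*
$$\inf\sup_{\mathcal P_L}\mathbb ER_{\rm in}\asymp r,\qquad\inf\sup_{\mathcal P_L}\mathbb ER_{\rm out}\asymp r.$$
*The infima are over all estimators based on $X_1,\dots,X_T$ and on $X_1,\dots,X_{T+1}$, respectively.*

The models in the lower bound have factors that are exact linear combinations of $O(L)$ coordinates of $X_t^\star$, with weights $O(1/L)$. The rate is therefore also exact under the linear-index form of pervasiveness used by SX.

The threshold $L\asymp N^{1/\beta}$ has a simple explanation. One observation locates its factor to within about $L^{-1/2}$. On a neighborhood of that size, the loadings differ from polynomials by about $L^{-\beta/2}$. If this is below the noise scale $N^{-1/2}$, the local problem is effectively of fixed dimension and costs $N^{-1}$. Otherwise the loadings can bend in many nearly orthogonal directions, and choosing among them costs a logarithm.

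The finite set $\mathcal G$ is needed only to obtain the exact logarithms. The next result trains all decoder weights freely.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the pairs $(F_t^\star,U_t)$ are i.i.d. Let $d_2\asymp\log T$ be as above and $C\le w_2\le\sqrt T$. In (6) and (7), replace $\mathcal G_L$ by the full class $\mathcal F_K^1(d_2,w_2)^N$, and $\mathcal Z_g$ by $\mathcal Z$. Then*
$$\mathbb ER_{\rm in}+\mathbb ER_{\rm out}\lesssim w_2^{-4\beta/K}+\frac{w_2^2\log^5T}{T}+\frac{\log N}{N}.$$
*For $w_2^2\asymp(T/\log^5T)^{K/(2\beta+K)}$, the bound is $(\log^5T/T)^{2\beta/(2\beta+K)}+N^{-1}\log N$.*

### 3.2 Recovery of the Factors

Factors are identified only up to a transformation, so we use the criterion of SX.

**Corollary 1.** *Under Assumptions 1–3, there is a map $\mu:\Omega\to\Omega$, depending only on $\widehat g$ and $\varphi^\star$, such that with probability at least $1-e^{-(N+T)}$,*
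$$\frac1T\sum_{t=1}^T\|\mu(\widehat F_t)-F_t^\star\|^2\lesssim\frac NL\,T^{-\frac{2\beta}{2\beta+K}}+\frac1L\log\Big(e+\frac N{L^\beta}\Big).$$
*For i.i.d. data, the same bound holds for $\mathbb E\|\mu(\widehat F_{T+1})-F_{T+1}^\star\|^2$.*

Theorem 3 of SX contains the term $NL^{-2}\log^4T$, so it needs $L/\sqrt N\to\infty$ for consistency. When $T$ is large enough relative to $N$, Corollary 1 needs only $L/\log N\to\infty$.

### 3.3 Extensions

#### 3.3.1 Selecting the Architecture

SX observe that one panel can have several representations with different $(\beta,K)$. They leave a formal justification of model selection open. A penalty in the style of Barron, Birgé and Massart (1999) provides one.

Fix a finite set $\mathcal I$ of pairs $(\beta',K')$, with common $B$, $\sigma$ and $\kappa$. For each $m=(\beta',K',L')\in\mathcal I\times[N]$ whose decoder set is nonempty, let $\widehat{\mathcal L}_m$ be the minimum in (6), and let $r_m$ be the rate (3). Select $\widehat m$ to minimize $\widehat{\mathcal L}_m+C_0r_m$, and attach the encoder (7) to the selected decoder.

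**Corollary 2.** *Let $C_0$ be a sufficiently large constant. The selected AE satisfies the expectation bounds of Theorem 1 for every $(\beta,K)\in\mathcal I$ and $L\in[1,N]$ for which the assumptions of that theorem hold. Constants may depend on $\mathcal I$ and $C_0$.*

#### 3.3.2 Serial Dependence

**Corollary 3.** *Suppose Assumptions 1–3 hold, and $(F_t^\star,U_t)$ is strictly stationary and absolutely regular with coefficients $b(k)\le C_1e^{-c_1k}$. Choose $k\asymp\log T$ with $b(k)\le T^{-2}$, and train the AE on the first $T-k$ observations. Then $\mathbb ER_{\rm out}\lesssim r$, with a constant that also depends on $c_1$ and $C_1$.*

## 4 Conclusion

In a smooth nonlinear factor model, denoising a new observation has the same minimax rate as denoising the training panel. A disjoint output AE with a tied encoder attains this rate at every factor strength.

Like those of SX, our guarantees concern global minimizers and make no claim about computation. We have also not shown that an AE with a freely trained encoder attains the out-of-sample rate. Both questions remain open.

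## Appendix A: Mathematical Proofs

### A.1 Technical Lemmas

**Lemma 1 (Encoder).** *The encoder (7) is well defined and lies in $\mathcal F_N^K(2,J^2)$. The property*
$$\widehat\rho(x)\in\mathcal Z_{\widehat g},\qquad\|x-\widehat g(\widehat\rho(x))\|_N^2\le\min_{z\in\mathcal Z_{\widehat g}}\|x-\widehat g(z)\|_N^2+T^{-1}\tag{8}$$
*holds at every training point. Given the training data, it holds at any fixed $x$ with probability at least $1-1/T$.*

*Proof.* For fixed $x$ and $j\ne k$, the inequality $|v_j(x)-v_k(x)|<\gamma$ confines $q$ to an open interval of length at most two. So at most $J^2$ values of $q$ fail to be clear at $x$. At least $TJ^2$ values are therefore clear at all training points. Among them, a fraction at most $1/T$ fails at a given $x$.

The coefficient of $z_j$ in (7) lies in $[0,1]$, and it vanishes unless $j$ is the unique minimizer of $v_j(x)$. Hence $\widehat\rho$ takes values in $\Omega$. If $q$ is clear at $x$, the minimizer has coefficient one. Since $0\le jq\gamma\le1/T$, (8) follows.

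Formula (7) has two hidden layers of width at most $J^2$. Its parameters are $O(1/\gamma)=O(T^2J^3)$. As $J\lesssim\epsilon^{-K}\le T^\beta$, they are at most $T^{5\beta+5}$ for large $T$. ∎

The next lemma is a standard least squares inequality, in a form that discounts distant candidates.

**Lemma 2 (Least squares).** *Let $Y=\theta+V$, where $\theta$ is fixed and $\mathbb Ee^{\langle a,V\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Let $\mathcal C$ be a fixed finite family of candidates with penalties $\pi(c)\ge0$. Put*
$$\ell(c)=\|c-\theta\|^2+\pi(c),\qquad S=\sum_{c\in\mathcal C}e^{-\ell(c)/(32\sigma^2)}.$$
*There is a random variable $\xi\ge0$ with $\mathbb Ee^{\xi/(16\sigma^2)}\le1+2S$ such that, whenever $\widehat c\in\mathcal C$ minimizes $\|Y-c\|^2+\pi(c)$ to within $\tau$,*
$$\ell(\widehat c)\le3\min_{c\in\mathcal C}\ell(c)+2\tau+2\xi.$$
*In particular, $\mathbb E\xi\le16\sigma^2\log(1+2S)$. The tolerance $\tau$ may be random.*

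*Proof.* Let $\xi=\max_c(4|\langle V,c-\theta\rangle|-\ell(c))_+$. For either sign,
$$\mathbb E\exp\frac{\pm4\langle V,c-\theta\rangle-\ell(c)}{16\sigma^2}\le\exp\Big(\frac{\|c-\theta\|^2}{32\sigma^2}-\frac{\ell(c)}{16\sigma^2}\Big)\le e^{-\ell(c)/(32\sigma^2)}.$$
Summing gives the exponential moment bound, and Jensen's inequality bounds $\mathbb E\xi$. For any $c$, approximate optimality gives
$$\ell(\widehat c)\le\ell(c)+2|\langle V,\widehat c-\theta\rangle|+2|\langle V,c-\theta\rangle|+\tau\le\tfrac32\ell(c)+\tfrac12\ell(\widehat c)+\xi+\tau.$$
Rearranging proves the claim. ∎

**Lemma 3 (Local number of codes).** *For all $g\in\mathcal G_L$ and $y\in\mathbb R^N$,*
$$\sum_{z\in\mathcal Z_g}e^{-\|g(z)-y\|^2/(32\sigma^2)}\le e^{CNr}.$$

*Proof.* For an integer $k\ge1$, let $E_k=\{z\in\mathcal Z_g:\|g(z)-y\|_N\le k\epsilon\}$. By (5), $E_k$ has diameter at most $\kappa\sqrt{N/L}\,(2k+3)\epsilon$. It therefore meets at most $Ck^K\Theta$ cubes of the partition in (F1) with $s=\epsilon$, where
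$$\Theta=\big(1+\sqrt{N/L}\,\epsilon^{1-1/\beta}\big)^K.$$

Let $p$ be the dimension of the space of polynomials of degree less than $\beta$ in $K$ variables. On one cube, (4) and (F1) give a vector $\widetilde g$ of such polynomials with $\|g(z)-\widetilde g(z)\|_N\le2\epsilon$. The values of $\widetilde g$ lie in a subspace of $\mathbb R^N$ of dimension at most $p$.

For the points of $E_k$ in this cube, the vectors $\widetilde g(z)$ are more than $\epsilon$ apart. They also lie within $(k+2)\epsilon$ of the projection of $y$ on that subspace. Comparing volumes shows that there are at most $(2k+5)^p$ of them. Hence $|E_k|\lesssim k^{K+p}\Theta$.

Since $N\epsilon^2\ge1$, the sum in the lemma is at most $\sum_{k\ge1}|E_k|e^{-(k-1)^2/(32\sigma^2)}\le C\Theta$. Finally,
$$\sqrt{N/L}\,\epsilon^{1-1/\beta}=(N/L^\beta)^{1/(2\beta)}(N\epsilon^2)^{(1-1/\beta)/2},$$
so $\log(C\Theta)\lesssim\log(e+N/L^\beta)+\log(N\epsilon^2)\lesssim Nr$. ∎

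The last lemma is the key step. None of its constants depends on $N$.

**Lemma 4 (Generalization).** *Let $\mathcal Z$ and $\mathcal Z'$ be sets with at most $J$ elements each, where $J\ge2$. Let $\mathcal U$ and $\mathcal U'$ be classes of $[-B,B]$-valued functions on $\mathcal Z$ and $\mathcal Z'$, and let $0<\eta\le1$. For $u\in\mathcal U^N$ and $g\in(\mathcal U')^N$, define*
$$D_{u,g}(z)=\min_{z'\in\mathcal Z'}\|u(z)-g(z')\|_N.$$
*Suppose one of the following holds.*

*(i) For every $s\in[\eta,2B]$, each class lies within $2s$ of a linear space of dimension at most $A_0s^{-\nu}$. In this case put $\Gamma=(1+\eta^{2-\nu})\log J\,\log^2(e/\eta)$.*

*(ii) Each class lies within $2\eta$ of a set of at most $e^H$ functions with values in $[-B,B]$. In this case put $\Gamma=H\log J\,\log(e/\eta)$.*

*Let $P_n$ be the empirical measure of $n$ independent draws from a law $P$ on $\mathcal Z$. Then*
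$$\mathbb E\sup_{u,g}\Big\{PD_{u,g}^2-C\Big(P_nD_{u,g}^2+\eta^2+\frac\Gamma n\Big)\Big\}_+\le\frac Cn,\tag{9}$$
*where $C$ depends only on $B$ and, in case (i), on $A_0$ and $\nu$.*

*Proof.* Let $\mathcal S=\{\eta,2\eta,4\eta,\dots\}\cap[\eta,2B]$. For each $s\in\mathcal S$, we construct a nonrandom finite family $\mathcal D_s$ of functions on $\mathcal Z$ with the following property. For every $D=D_{u,g}$, some $\widetilde D\in\mathcal D_s$ satisfies
$$D/2-6s\le\widetilde D\le2D+10s\quad\text{on }\mathcal Z.\tag{10}$$
In both cases we first replace the coordinates of $u$ and $g$ by their approximants, obtaining $\bar u$ and $\bar g$. This changes each distance $\|u(z)-g(z')\|_N$ by at most $4s$.

*Step 1: construction in case (i).* Let $V$ and $V'$ be the two linear spaces. The Johnson–Lindenstrauss (1984) lemma states that any $M\ge2$ points of a Euclidean space admit a linear map into $\mathbb R^m$, with $m=\lceil C\log M\rceil$ and $C$ universal, that multiplies each pairwise distance by a factor in $[1,2]$. Apply it in $(\mathbb R^N,\|\cdot\|_N)$ to the origin and all the points $\bar u(z)$ and $\bar g(z')$. Call the map $\Pi$. We may take the same $m\asymp\log J$ for every $(u,g)$.

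Because $\Pi$ is linear, $\Pi\bar u\in V^m$ and $\Pi\bar g\in(V')^m$. Although $\Pi$ depends on $(u,g)$, these two spaces do not. Equip them with the norm $\max_z\|\cdot(z)\|$. Both projected functions have norm at most $2(B+2s)\le10B$.

Fix an $s$-net of the ball of radius $10B$ in each space. By the volume bound, each net needs at most $(1+20B/s)^{mA_0s^{-\nu}}$ elements. Let $\mathcal D_s$ consist of the functions $z\mapsto\min_{z'}\|\widetilde u(z)-\widetilde g(z')\|$, with $\widetilde u$ and $\widetilde g$ in the nets. The net points nearest to $\Pi\bar u$ and $\Pi\bar g$ give $D-6s\le\widetilde D\le2(D+4s)+2s$, which implies (10). Moreover,
$$\log|\mathcal D_s|\lesssim s^{-\nu}\log J\,\log(e/\eta).$$

*Step 2: construction in case (ii).* Put $m=\lceil4B^2s^{-2}\log(4J^2)\rceil$, and draw $i_1,\dots,i_m$ independently and uniformly from $[N]$. For a pair $(z,z')$, let
$$Y=\frac1m\sum_{k=1}^m\big(\bar u_{i_k}(z)-\bar g_{i_k}(z')\big)^2,\qquad y=\mathbb EY=\|\bar u(z)-\bar g(z')\|_N^2.$$
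A random variable $W\in[0,1]$ satisfies
$$\mathbb Ee^{W}\le e^{2\mathbb EW},\qquad\mathbb Ee^{-W}\le e^{-\mathbb EW/2}.\tag{11}$$
Apply this to the summands divided by $4B^2$. By Markov's inequality, each of the events $Y>2y+s^2$ and $Y<y/2-s^2$ has probability at most $e^{-ms^2/(4B^2)}\le1/(4J^2)$.

Some choice of indices therefore avoids both events for all pairs $(z,z')$. For that choice, $\sqrt{y/2}-s\le\sqrt Y\le\sqrt{2y}+s$, so $\widetilde D=\min_{z'}\sqrt Y$ satisfies (10). This function is determined by $m$ members of each approximating set. Let $\mathcal D_s$ contain all functions of that form. Then
$$\log|\mathcal D_s|\le2mH\lesssim s^{-2}H\log J.$$
Since $|\mathcal S|\lesssim\log(e/\eta)$, in both cases $\sum_{s\in\mathcal S}s^2\log|\mathcal D_s|\lesssim\Gamma$.

*Step 3: a single level.* Let $\mathcal A_s$ consist of the sets $\{\widetilde D>12s\}$ with $\widetilde D\in\mathcal D_s$. By (10), for every $D=D_{u,g}$ there is $A\in\mathcal A_s$ with
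$$\{D>36s\}\subset A\subset\{D>s\}.$$
For a fixed set $A$, (11) gives $\mathbb E\exp\{\tfrac n2(P(A)-2P_n(A))\}\le1$. Define
$$\xi_s=\Big(\max_{A\in\mathcal A_s}\{P(A)-2P_n(A)\}-\frac2n\log|\mathcal D_s|\Big)_+.$$
A union bound gives $\mathbb P(\xi_s>x)\le e^{-nx/2}$, so $\mathbb E\xi_s\le2/n$. Simultaneously for all $(u,g)$,
$$P(D>36s)\le2P_n(D>s)+\frac2n\log|\mathcal D_s|+\xi_s.$$

*Step 4: summing the levels.* For $x\in[0,2B]$,
$$x^2\le72^2\Big(\eta^2+\sum_{s\in\mathcal S}s^21\{x>36s\}\Big),\qquad\sum_{s\in\mathcal S}s^21\{x>s\}\le\frac43x^2.$$
The first inequality follows by taking the largest $s$ with $36s<x$, if there is one. The second is a geometric sum. Since $D\le2B$, we conclude that
$$PD^2\le72^2\Big(\eta^2+\frac83P_nD^2+\frac2n\sum_{s}s^2\log|\mathcal D_s|+\sum_ss^2\xi_s\Big).$$
The last sum does not depend on $(u,g)$ and has expectation $\lesssim1/n$. This proves (9). ∎

### A.2 Proof of Theorem 1

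*Part (a).* By (4), choose $g^\circ\in\mathcal G^N$ with $\|g_i^\circ-\varphi_i^\star\|_\infty\le\epsilon$ for all $i$. Dividing Assumption 3 by $\sqrt N$ and using $N^{-1/2}\le\epsilon$ shows that $g^\circ\in\mathcal G_L$. For each $t$, some $z\in\mathcal Z_{g^\circ}$ satisfies $\|g^\circ(z)-X_t^\star\|_N\le7\epsilon$. Here rounding to the grid costs $\epsilon$, approximation costs $\epsilon$, and passing to $\mathcal Z_{g^\circ}$ costs $5\epsilon$.

Condition on $F^\star$ and apply Lemma 2 with $\theta=X^\star$ and $\pi=0$. The candidates are the matrices $(g(z_1),\dots,g(z_T))$ with $g\in\mathcal G_L$ and $z_1,\dots,z_T\in\mathcal Z_g$. By (6) and Lemma 1, $\widehat X$ is a minimizer to within $\tau=N$. For fixed $g$, the sum defining $S$ factors over $t$. Lemma 3 and (4) then give
$$S\le|\mathcal G|^Ne^{CNTr}\le e^{C'NTr}.\tag{12}$$
Lemma 2 yields
$$R_{\rm in}\le147\epsilon^2+\frac2T+\frac{2\xi}{NT}.$$
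By (12), $\mathbb E\xi\lesssim NTr$. By Markov's inequality, $\xi\lesssim NTr$ with probability at least $1-e^{-NTr}$. Since $NTr\ge N+T$, part (a) follows.

*Part (b).* Let $D(z)=\min_{z'\in\mathcal Z}\|\varphi^\star(z)-\widehat g(z')\|_N$. Let $P$ be the law of the rounded factor $\bar F_t^\star$, and let $P_T$ be its empirical measure in the training sample. Since $\widehat F_t\in\mathcal Z$ for $t\le T$, we have $D(\bar F_t^\star)\le\|\widehat X_t-X_t^\star\|_N+\epsilon$. Hence
$$P_TD^2\le2R_{\rm in}+2\epsilon^2.\tag{13}$$

By (F1) and (4), Lemma 4(i) applies to the restrictions of $\mathcal H$ and $\mathcal G$ to $\mathcal Z$, with $\eta=\epsilon$ and $\nu=K/\beta$. Because $\eta\ge T^{-1/(2+\nu)}$ and $\log J\lesssim\log T$,
$$\frac\Gamma T\lesssim\eta^2\big(T^{-\nu/(2+\nu)}+T^{-2/(2+\nu)}\big)\log^3T\lesssim\eta^2T^{-c}.\tag{14}$$
Combining (9), (13), (14) and part (a) gives $\mathbb E\,PD^2\lesssim r$.

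Now condition on the training data and on $F_{T+1}^\star$. Then $\widehat g$ is fixed. Because the pairs are i.i.d., $U_{T+1}$ satisfies the moment condition of Lemma 2. Apply that lemma with $\theta=X_{T+1}^\star$, candidates $\widehat g(\mathcal Z_{\widehat g})$, $\pi=0$ and $\tau=N/T$. Lemma 3 gives $\log(1+2S)\lesssim Nr$. Also,
$$\min_{z\in\mathcal Z_{\widehat g}}\|\widehat g(z)-X_{T+1}^\star\|_N\le D(\bar F_{T+1}^\star)+6\epsilon.$$
Property (8) fails at $X_{T+1}$ with probability at most $1/T$, and the loss never exceeds $4B^2$. Therefore
$$\mathbb ER_{\rm out}\lesssim\mathbb E\,PD^2+\epsilon^2+\frac{\mathbb E\log(1+2S)}{N}+\frac1T.\tag{15}$$
Every term on the right is $O(r)$. ∎

### A.3 Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, let $n\in\{T,T+1\}$. We use priors on $\mathcal P_L$, under which the observations are exchangeable. For both losses, it then suffices to bound from below the Bayes risk of estimating $X_n^\star$ from $X_1,\dots,X_n$ under $\|\cdot\|_N^2$. We treat the two terms of $r$ separately.

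*Common construction.* Let $L_0=\lceil L/(4K)\rceil$. For each $k\in[K]$, give $L_0$ series the loading function $f\mapsto f_k/2$, which belongs to $\mathcal H$. These series alone ensure
$$\|\varphi^\star(f)-\varphi^\star(f')\|\ge\frac{\sqrt L}{4\sqrt K}\|f-f'\|,$$
so Assumption 3 holds. For $N\ge4K$, there remain $N'\ge N/2$ *free* series.

Fix an infinitely differentiable $\psi$ with compact support in $(-1/2,1/2)^K$ and $\psi(0)=1$. Suppose $f^{(1)},\dots,f^{(M)}\in\Omega$ are at least $\delta\le1$ apart in the maximum norm. Give free series $i$ the loading function
$$\varphi_i^\star(f)=a\sum_{j=1}^M\omega_{ij}\,\psi\big((f-f^{(j)})/\delta\big),\qquad\omega_{ij}\in\{-1,1\}.\tag{16}$$
The summands have disjoint supports, so derivatives of order $k$ are $O(a\delta^{-k})$. Hence there is $c_0>0$ such that $\varphi_i^\star\in\mathcal H$ whenever $0<a\le c_0\delta^\beta$. Let the factors be uniform on the $M$ points. Note that $\varphi_i^\star(f^{(j)})=a\omega_{ij}$.

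*The first term.* This is the usual hypercube argument. Take $m=\lceil n^{1/(2\beta+K)}\rceil$, $\delta=1/m$ and $a=c_0\delta^\beta$. Use the points $\{\delta,2\delta,\dots,1\}^K$ and independent uniform signs.

Reveal the factors to the estimator, and let $n_0$ be the number of dates with $F_t^\star=F_n^\star$. For each free series, the best test for the relevant sign errs with probability $\Phi(-a\sqrt{n_0}/\sigma)$, where $\Phi$ is the standard normal distribution function. A sign error costs at least $a^2$. Moreover,
$$a^2\,\mathbb En_0\le c_0^2m^{-2\beta}(1+nm^{-K})\le2c_0^2.$$
The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing. The Bayes risk is therefore at least $\frac12a^2\Phi(-\sqrt2c_0/\sigma)\gtrsim T^{-2\beta/(2\beta+K)}$.

*The second term.* Here $\varphi^\star$ is fixed and known, so only $X_n$ is informative about $X_n^\star$. Put $\lambda=N/L^\beta$, and let $e_1$ be the first coordinate vector.

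If $\lambda<1$, give every free series the loading $f_1/2$, and let the factor be uniform on $\{0,N^{-1/2}e_1\}$. The squared distance between the two possible means lies in $[1/8,1/4]$. Every test between them errs with probability at least $\Phi(-1/(4\sigma))$. The Bayes risk is thus $\gtrsim N^{-1}\asymp N^{-1}\log(e+\lambda)$.

If $\lambda\ge1$, choose a constant $M_0\ge2$ with $(1/(2\sigma^2)+\log2)/\log M_0\le1/4$. Use (16) with
$$M=\lceil M_0\lambda^{1/(4\beta)}\rceil,\qquad\delta=\frac1{M\sqrt L},\qquad f^{(j)}=j\delta e_1,\qquad a^2=\frac{c_2\log M}{N}.$$
We have $N\delta^{2\beta}=\lambda M^{-2\beta}\gtrsim\sqrt\lambda\gtrsim\log M$. So $a\le c_0\delta^\beta$ for a small enough constant $c_2\le\sigma^2/8$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $N'\ge8$ there are at least $2^{N'/8}$ sign vectors of length $N'$ that differ pairwise in at least $N'/8$ places. Since $M\le2M_0N^{1/4}$, for large $N$ we can take $M$ of them as the columns $\omega_{\cdot j}$.

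The linear series contribute at most $L_0/(4L)\le1$ to the squared distance between two means. Hence, for $j\ne k$,
$$\frac{a^2N}{4}\le\|\varphi^\star(f^{(j)})-\varphi^\star(f^{(k)})\|^2\le1+4a^2N.$$
The pairwise Kullback–Leibler divergences are thus at most $(1+4c_2\log M)/(2\sigma^2)$. By Fano's inequality, any guess of $j$ errs with probability at least
$$1-\frac{(1+4c_2\log M)/(2\sigma^2)+\log2}{\log M}\ge\frac12.$$
An estimate with loss below $a^2/16$ identifies $j$. The Bayes risk is therefore at least $a^2/32\gtrsim N^{-1}\log(e+\lambda)$. ∎

### A.4 Proof of Theorem 3

Write $\mathcal F=\mathcal F_K^1(d_2,w_2)$ and $W=T^{5\beta+5}$. The minimum in (6) is attained because the parameter set is compact.

*Covering.* For inputs in $\Omega$, induction shows that the activations in layer $l$ are bounded by $(B+1)(2w_2W)^l-1$. Changing all parameters by at most $\delta$, one layer at a time, therefore changes the output by at most $(d_2+1)(B+1)(2w_2W)^{d_2+1}\delta$. There are $O(d_2w_2^2)$ parameters. So $\mathcal F$ contains a $1/T$-net $\mathcal F_0$ on $\Omega$ with
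$$H:=\log|\mathcal F_0|\lesssim w_2^2\log^3T.$$
By (F3), $\mathcal H$ lies within $\eta:=\max(Cw_2^{-2\beta/K},\epsilon)\le1$ of $\mathcal F$. Both $\mathcal H$ and $\mathcal F$ thus lie within $2\eta$ of $\mathcal F_0$.

*In sample.* Replace each $\widehat g_i$ by its nearest member of $\mathcal F_0$, keeping the codes $\widehat F_t$. The resulting matrix $\widetilde X$ differs from $\widehat X$ by at most $1/T$ in each entry. Consider the candidates with decoder in $\mathcal F_0^N$ and codes in $\mathcal Z$. Among them, $\widetilde X$ minimizes the sum of squares to within
$$\tau=N+T^{-1}\sum_{i,t}(2|U_{it}|+4B),$$
and $\mathbb E\tau\lesssim N$. There are at most $e^{NH}J^T$ candidates, and one of them is entrywise within $3\eta$ of $X^\star$. Lemma 2, applied conditionally on $F^\star$, gives
$$\mathbb ER_{\rm in}\lesssim\eta^2+\frac HT+\frac{\log J}{N}.$$

*Out of sample.* Lemma 4(ii) applies with $\Gamma\lesssim H\log^2T$. Lemma 1 uses only the boundedness of the decoder, so (13) and (15) remain valid, now with $S\le J$. Hence
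$$\mathbb ER_{\rm out}\lesssim\eta^2+\frac{H\log^2T}{T}+\frac{\log J}{N}.$$
To finish, note that $\log J\lesssim\log N$ and $T^{-2\beta/(2\beta+K)}\le\max(w_2^{-4\beta/K},w_2^2/T)$. ∎

### A.5 Proofs of the Corollaries

*Corollary 1.* Let $\mu(z)$ minimize $\|\varphi^\star(z')-\widehat g(z)\|$ over $z'\in\mathcal Z$. Comparing with $z'=\bar F_t^\star$ gives, for every $t\le T+1$,
$$\|\varphi^\star(\mu(\widehat F_t))-X_t^\star\|_N\le2\|\widehat X_t-X_t^\star\|_N+\epsilon.$$
By Assumption 3,
$$\|\mu(\widehat F_t)-F_t^\star\|\le2\kappa\sqrt{N/L}\,\big(\|\widehat X_t-X_t^\star\|_N+\epsilon\big).$$
Squaring and applying Theorem 1 gives the bound $(N/L)r$. ∎

*Corollary 2.* Replacing $L$ by $\lfloor L\rfloor$ preserves Assumption 3 and changes $r$ by a bounded factor, so we may take $L\in[N]$.

Apply Lemma 2 to the disjoint union of all the candidate families, with $\pi=C_0NTr_m$ on family $m$. Lemma 3 does not involve the true model, so (12) holds for family $m$ with $r_m$ in place of $r$. For large $C_0$, each family thus contributes at most one to $S$, and $S\le|\mathcal I|N$. Comparing with the candidate built from $g^\circ$ gives
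$$\mathbb E(R_{\rm in}+r_{\widehat m})\lesssim r.$$

For each $(\beta',K')\in\mathcal I$, let $\epsilon'$, $\mathcal Z'$ and $\mathcal G'$ be the corresponding resolution, grid and network set. Apply Lemma 4(i) to the true ball $\mathcal H$ on $\mathcal Z$ and to $\mathcal G'$ on $\mathcal Z'$, with $\eta=\max(\epsilon,\epsilon')$ and $\nu=\max(K/\beta,K'/\beta')$. Again $\eta\ge T^{-1/(2+\nu)}$, so (14) holds.

The suprema in (9), summed over $\mathcal I$, have expectation $O(1/T)$. For the selected pair, $\eta^2\le r+r_{\widehat m}$. Define $D$ using the selected decoder and its grid. Then (13) gives $\mathbb E\,PD^2\lesssim r+\mathbb Er_{\widehat m}$. In (15), the cost of passing to $\mathcal Z_{\widehat g}$ and the noise term are both $O(\mathbb Er_{\widehat m})$. Hence $\mathbb ER_{\rm out}\lesssim r$. ∎

*Corollary 3.* We use the standard blocking argument (Yu, 1994). Training on $T'=T-k$ observations changes $r$ by a bounded factor, and Theorem 1(a) still applies.

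The joint law of the training pairs and $(F_{T+1}^\star,U_{T+1})$ is within $b(k)$ of the product law in total variation. At a cost of at most $4B^2b(k)$, we may therefore replace the new pair by an independent copy. Its noise satisfies the moment condition of Lemma 2 given its factor, by stationarity and the tower property. So (15) holds, and it remains to bound $\mathbb E\,PD^2$.

Split $[T']$ into its $k$ residue classes modulo $k$. Each has at least $T'/(2k)$ elements. By induction on the definition of $b(k)$, the law of the factors in one class is within $Tb(k)\le1/T$ of the product law. The supremum in (9) is at most $4B^2$. Hence (9) holds for each class with an extra term $4B^2/T$.

Average these inequalities with weights proportional to the class sizes. This gives
$$\mathbb E\,PD^2\lesssim\mathbb E\,P_{T'}D^2+\epsilon^2+\frac{k(\Gamma+1)}{T}.$$
By (14) and $k\asymp\log T$, the last term is $O(\epsilon^2)$. The result follows from (13) and Theorem 1(a). ∎
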